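# The optimal remainder term in adaptive density deconvolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** A density $g$ is to be estimated in $\mathbb L_2$ from $n$ observations blurred by an additive noise with known distribution. Comte, Rozenholc and Taupin proved an oracle inequality for a frequency cut-off selected on a grid by penalized contrast. We determine the asymptotically best inequality of this type. Our upper bound has constant exactly one in front of the bias, allows a continuum of cut-offs, and holds for every noise with non-vanishing characteristic function. Its remainder is computed from a Fredholm determinant attached to the noise. For the usual ordinary smooth and super smooth errors, no estimator can reduce this remainder by a constant factor at large cut-offs. The constant is computed for every degree of smoothness of the errors.

**Keywords.** Adaptive estimation. Density deconvolution. Sharp oracle inequality. Penalized contrast. Fredholm determinant. Lower bound.

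## 1. Introduction

We observe
$$Z_i=X_i+\sigma\varepsilon_i,\qquad i=1,\dots,n,$$
and wish to estimate the density $g$ of the $X_i$'s, the law of $\sigma\varepsilon_i$ being known. The difficulty depends on the characteristic function $\phi$ of the noise. Typically $|\phi(x)|$ behaves like $x^{-\gamma}\exp(-\beta x^\delta)$, and the errors are called ordinary smooth if $\delta=0$ and super smooth if $\delta>0$. See Carroll and Hall (1988), Fan (1991) and Butucea and Tsybakov (2004) for minimax results, and Pensky and Vidakovic (1999) for an early adaptive method.

Let $g_\ell$ be the projection of $g$ on the frequencies $[-\ell,\ell]$. Its natural estimator has integrated variance at most $V(\ell)/n$, where $V(\ell)=(2\pi)^{-1}\int_{-\ell}^\ell|\phi|^{-2}$. Extending Comte et al. (2006a), Theorem 2.1 of Comte et al. (2006b) selects the length $\ell$ on a grid of step $\Delta$ and gives
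$$\mathbb E\|\tilde g-g\|^2\le C\inf_\ell\big[\|g-g_\ell\|^2+\mathrm{pen}(\ell)\big]+\frac c{\Delta n}.\tag{1}$$
The constants depend on the noise. The penalty is a multiple of the variance order if $\delta\le1/3$, and exceeds it by a power of $\ell$ otherwise.

Later oracle inequalities include those of Comte and Lacour (2013), where the borderline value $\delta=1/2$ already appears, of Lepski and Willer (2019), and of Johannes and Loizeau (2021) on the circle. They also hold up to multiplicative constants. To our knowledge, the smallest quantity that can replace $\mathrm{pen}(\ell)$ in (1) has not been identified.

The purpose of this paper is to identify it. We define a function $R\ge V$, depending only on the noise, and prove the following.

- An estimator without tuning constant satisfies (1) with $C=1$, with $(1+o(1))R(\ell)/n$ in place of the penalty, and with a numerical constant in place of $c/\Delta$. The $o(1)$ refers to $\ell\to\infty$ and is uniform in $n$ and $g$.
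- For the usual errors, no estimator satisfies this inequality with $(1-\eta)R(\ell)/n$, for any $\eta>0$.
- The equivalent of $R$ is explicit for every $\delta$. For example, it is $\ell e^{\sigma^2\ell^2}/(2\pi)$ for Gaussian errors.

Several ideas come from Gaussian models. Our penalty adapts the risk hull of Cavalier and Golubev (2006), in the Chernoff form of Golubev (2010). That paper and Tsybakov (2000) also discuss the unavoidable loss for exponentially decreasing spectra. Aggregation is known to give leading constant one: see Leung and Barron (2006), Dalalyan and Salmon (2012), Bellec (2018), and Bellec and Yang (2019). Our estimator is a monotone shrinkage rule as in Beran and Dümbgen (1998), and has the same form as the stacked estimator of Chen et al. (2023). The lower bound uses a change of measure in the manner of Lepski (1990) and Brown and Low (1996).

Deconvolution raises three further difficulties. The covariance of the stochastic error is neither known nor diagonal, the error is not Gaussian, and the alternatives in a lower bound must be densities. We show that the pure noise covariance is least favourable, and we treat the other two points without loss in the constants.

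Section 2 gives the estimators and the two theorems. Section 3 computes $R$ for the usual errors and compares with earlier results. Section 4 concludes, and the proofs are in the appendix.

## 2. General framework and main results

### 2.1 Notations and assumptions

We write $u^*(x)=\int e^{itx}u(t)dt$, and $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $\mathbb L_2(\mathbb R)$. Let $\phi(x)=\mathbb Ee^{ix\sigma\varepsilon_1}$ and $w=|\phi|^{-2}$. From now on $C$ denotes numerical constants, which may change from line to line. We always assume:

**(A1)** The $X_i$'s are i.i.d. with density $g\in\mathbb L_2(\mathbb R)$, the $\varepsilon_i$'s are i.i.d., and the two sequences are independent.

**(A2)** $\phi(x)\ne0$ for all $x\in\mathbb R$.

The upper bound needs nothing else. Set
$$V(\ell)=\frac1{2\pi}\int_{-\ell}^\ell w(x)dx,\qquad L(\ell)=\ln(e+V(\ell)).$$
The next two conditions are used only for lower bounds and explicit computations.

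**(A3)** $\sum_{k\ge0}\sup_{[k,k+1]}|\phi|<\infty$, and $L(\ell+1)/L(\ell)\to1$ as $\ell\to\infty$.

**(A4)** $|\phi(x)|\sim c_0x^{-\gamma}\exp(-\beta x^\delta)$ as $x\to+\infty$, where $c_0>0$ and either $\beta,\delta>0$, or $\beta=\delta=0<\gamma$.

Condition (A3) holds as soon as $-\ln|\phi(x)|\sim\beta x^\delta$ with $\beta,\delta>0$. We omit the argument $\ell$ when no confusion can arise.

### 2.2 The projection spaces and the estimators

#### 2.2.1 The non penalized estimators

Let $S_\ell$ be the space of real functions of $\mathbb L_2(\mathbb R)$ whose Fourier transform vanishes outside $[-\ell,\ell]$. Let $\Pi_\ell$ be the orthogonal projection on $S_\ell$, and $g_\ell=\Pi_\ell g$. Define $k_\ell\in S_\ell$ by $k_\ell^*=\mathbf 1_{[-\ell,\ell]}/\phi$, so that $\|k_\ell\|^2=V(\ell)$. For $t\in S_\ell$ put
$$u_t(z)=\langle t,k_\ell(\cdot-z)\rangle=\frac1{2\pi}\int_{-\ell}^\ell\frac{\overline{t^*(x)}\,e^{ixz}}{\phi(x)}dx .$$
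The contrast $\gamma_n(t)=\|t\|^2-\frac2n\sum_iu_t(Z_i)$ is minimized on $S_\ell$ by
$$\hat g_\ell=\frac1n\sum_{i=1}^nk_\ell(\cdot-Z_i),$$
and we have $\gamma_n(\hat g_\ell)=-\|\hat g_\ell\|^2$ and $\mathbb E\hat g_\ell=g_\ell$. Comte et al. (2006b) truncate the sinc expansion of $\hat g_\ell$, which requires $\int x^2g^2(x)dx<\infty$. We do not truncate.

#### 2.2.2 The remainder and the penalty

Let $K_\ell$ be the integral operator on $\mathbb L_2([-\ell,\ell])$ with kernel
$$\frac1{2\pi}\sqrt{w(x)}\;\phi(x-y)\sqrt{w(y)} .\tag{2}$$
After multiplication by the phase of $\phi$, it represents in Fourier coordinates the quadratic form $t\mapsto\mathbb E\,u_t(\sigma\varepsilon_1)^2$ on $S_\ell$. It is therefore nonnegative with trace $V(\ell)$. Denote its eigenvalues by $\lambda_1\ge\lambda_2\ge\cdots$. We set $D(0)=0$ and
$$D(\ell)=\min_{0<\vartheta<1/\lambda_1}\frac{2L(\ell)-\ln\det(I-\vartheta K_\ell)}{\vartheta}-V(\ell),\qquad \boxed{R(\ell)=\max\{V(\ell),D(\ell)\}},\tag{3}$$
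where $\det(I-\vartheta K_\ell)=\prod_j(1-\vartheta\lambda_j)$. The penalty is
$$\mathrm{pen}(\ell)=\frac{U(\ell)+\omega(U(\ell))}n,\qquad U=V+R,\qquad\omega(u)=\frac u{\ln^{1/6}(e+u)} .$$
The function $\omega$ is increasing and $\omega(u)\le u$.

#### 2.2.3 The adaptive estimator

Define $\bar\ell_n$ by $V(\bar\ell_n)=n^2$. Let $\mathcal M_n$ be any closed subset of $[0,\bar\ell_n]$ containing $0$, for instance a grid of any step or the whole interval. For $0<s\le1$, let $\hat\ell(s)$ be the smallest minimizer on $\mathcal M_n$ of $\gamma_n(\hat g_\ell)+\mathrm{pen}(\ell)/s$. We average over the constant of the penalty:
$$\bar g=\int_0^1\hat g_{\hat\ell(s)}\,ds .$$

### 2.3 Risk of the adaptive estimator

**Theorem 2.1.** *Assume (A1) and (A2). There is a numerical constant $C$, independent of $n$, $g$, the noise and the collection of lengths, such that the following holds for all $n\ge1$.*

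**1)** *The estimator $\bar g$ satisfies*
$$\mathbb E\|\bar g-g\|^2\le\inf_{\ell\in\mathcal M_n}\Big[\|g-g_\ell\|^2+\Big(1+\frac C{L(\ell)^{1/6}}\Big)\frac{R(\ell)}n\Big]+\frac Cn .\tag{4}$$

**2)** *Let $\mathcal M\subset[0,\bar\ell_n]$ and $\mathrm{pen}'\ge4\,\mathrm{pen}$. If $\hat\ell$ is a measurable minimizer on $\mathcal M$ of $\gamma_n(\hat g_\ell)+\mathrm{pen}'(\ell)$, then*
$$\mathbb E\|\hat g_{\hat\ell}-g\|^2\le\inf_{\ell\in\mathcal M}\big[\|g-g_\ell\|^2+2\,\mathrm{pen}'(\ell)\big]+\frac Cn .$$

Part 2) concerns the selection rule of Comte et al. (2006b) itself. It shows that neither the factor in front of the bias nor the factor $1/\Delta$ is needed in (1).

### 2.4 Optimality of the remainder

For any sequence $(T_n)$ of estimators with values in $\mathbb L_2(\mathbb R)$, let
$$\rho_n(\ell)=n\sup_g\big[\mathbb E\|T_n-g\|^2-\|g-g_\ell\|^2\big],\qquad\rho(\ell)=\limsup_{n\to\infty}\rho_n(\ell),$$
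the supremum being over all square integrable densities. Thus $\rho_n(\ell)/n$ is the smallest remainder with which $T_n$ satisfies an oracle inequality with leading constant one. Both $\rho_n$ and $\rho$ are nondecreasing.

**Theorem 2.2.** *Assume (A1) and (A2), and let $(T_n)$ be any sequence of estimators.*

**1)** *$\rho(\ell)\ge V(\ell)$ for every $\ell>0$.*

**2)** *Under (A3), $\liminf_{\ell\to\infty}\rho(\ell)/R(\ell)\ge1$.*

**3)** *Assume (A4) with $\delta>1/2$, and that for large $|x|$ the function $\phi$ is $C^1$ with $\phi'/\phi$ polynomially bounded. If $\rho$ is finite everywhere, then $\liminf_n\rho_n(\ell_n)/R(\ell_n)\ge1$ for every sequence $\ell_n\to\infty$ such that $V(\ell_n)\le n^c$ for some $c<1$.*

Take $\mathcal M_n=[0,\bar\ell_n]$. Under (A3), the two theorems give
$$\min_{(T_n)}\ \limsup_{\ell\to\infty}\frac{\rho(\ell)}{R(\ell)}=1,$$
and $\bar g$ attains the minimum. The same holds under (A4): the only case not covered by (A3) has $\delta=0$, and then $R=V$ for large $\ell$ by Proposition 3.1.

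Part 3) lets the length grow with $n$, and applies to Gaussian and Cauchy errors. Part 1) extends to deconvolution the bound $\ell/\pi$ of Ibragimov and Hasminskii (1983).

## 3. The remainder for the usual errors

### 3.1 Explicit equivalents

When $\delta>0$ in (A4), $\sigma\varepsilon_1$ has a bounded continuous density, which we denote by $f$.

**Proposition 3.1.** *Under (A2) and (A4), $R(\ell)$ behaves as follows when $\ell\to\infty$.*

| Errors | Optimal remainder |
|---|---|
| $0\le\delta<1/2$ | $R(\ell)=V(\ell)$ for large $\ell$ |
| $\delta=1/2$ | $R(\ell)\sim\max(1,c_f)\,V(\ell)$ |
| $1/2<\delta<1$ | $R(\ell)\sim4\beta\,\Vert f\Vert_\infty\,\ell^\delta w(\ell)$ |
| $\delta=1$ | $R(\ell)\sim\varkappa\,\ell\,w(\ell)/\pi$ |
| $\delta>1$ | $R(\ell)\sim\ell\,w(\ell)/(\pi\delta)$ |

*Here*
$$c_f=\min_{0<\vartheta\le1/\|f\|_\infty}\frac1\vartheta\Big[4\pi\beta^2+\sum_{m\ge2}\frac{\vartheta^m}{m^2}\int f^m\Big],$$
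*and $\varkappa$ is the largest eigenvalue of the kernel $e^{-(y+y')/2}\phi\big((y-y')/(2\beta)\big)$ on $\mathbb L_2(0,\infty)$. Moreover $R\sim2\lambda_1L$ whenever $\delta>1/2$.*

### 3.2 Three settings for the errors

**Case 1: Laplace errors.** Here $\phi(x)=(1+\sigma^2x^2/2)^{-1}$. For large $\ell$,
$$R(\ell)=\frac1\pi\Big(\ell+\frac{\sigma^2\ell^3}3+\frac{\sigma^4\ell^5}{20}\Big).$$

**Case 2: Gaussian errors.** Here $\phi(x)=e^{-\sigma^2x^2/2}$, and
$$R(\ell)\sim\frac{\ell\,e^{\sigma^2\ell^2}}{2\pi}\sim\sigma^2\ell^2\,V(\ell).$$

**Case 3: Cauchy errors.** Here $\phi(x)=e^{-\sigma|x|}$, and the kernel defining $\varkappa$ is $e^{-\max(y,y')}$. With $u=e^{-y}$, the eigenvalue equation becomes $\varkappa F''(u)=-F(u)/u$, with $F(0)=F'(1)=0$. Let $j_0$ be the first positive zero of the Bessel function $J_0$. Then $F(u)=\sqrt u\,J_1(j_0\sqrt u)$ is a solution with $\varkappa=4/j_0^2$. It is positive, so this eigenvalue is the largest, and
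$$R(\ell)\sim\frac{4}{\pi j_0^2}\,\ell\,e^{2\sigma\ell}.$$

### 3.3 Comparison with earlier results

Comte et al. (2006b) assume that the noise has a square integrable density and that $|\phi(x)|\ge c(1+x^2)^{-\gamma/2}e^{-\beta|x|^\delta}$. Their penalty has order $\ell^{2\gamma+1-\delta}e^{2\beta\ell^\delta}/n$ for $\delta\le1/3$, and $\ell^{2\gamma+\min((1+\delta)/2,1)}e^{2\beta\ell^\delta}/n$ otherwise.

Let $\sigma>0$. Lemma A.1 gives $R\le V+3\lambda_1L$. We also have $\lambda_1\le V$ and, from the Hilbert–Schmidt norm of (2),
$$\lambda_1^2\le\frac1{4\pi^2}\int_{-2\ell}^{2\ell}|\phi|^2\int_{-\ell}^\ell w^2 .\tag{5}$$
Hence, under their assumptions, their penalty with a large enough multiplier dominates $4\,\mathrm{pen}$ up to an additive term $c/n$. That term does not affect the selection. So Theorem 2.1 contains (1) for the untruncated estimators, uniformly in $\Delta$.

The leading constant one matters when the bias dominates. Assume (A4) and $\int|g^*(x)|^2e^{2b|x|^r}dx\le2\pi A$ with $0<r<\delta$. In (4), with $\mathcal M_n=[0,\bar\ell_n]$, choose $\ell$ solving $2\beta\ell^\delta+2b\ell^r=\ln n-(\ln\ln n)^2$. The risk of $\bar g$ is then at most $(1+o(1))Ae^{-2b\ell^r}$. This is the exact minimax value found by Butucea and Tsybakov (2004), whose adaptive estimator attains it for $r<\delta/2$.

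## 4. Concluding remarks

The remainder (3) is attainable for every noise satisfying (A2), and optimal under (A3) or (A4). We do not claim optimality outside these conditions. In particular, for $\sigma=0$ the bound (4) remains true but $R$ exceeds $V$ by a logarithmic factor.

For $\delta<1$, the remainder stays optimal even if any constant is allowed in front of the bias (Remark A.1). For $\delta\ge1$, optimality refers to inequalities with leading constant one.

The exponent $1/6$ has not been optimized, and the constant $C$ produced by the proof is very large. The behaviour of $\bar g$ on small samples is not studied here.

## Appendix: proofs

### A.1 Properties of the penalty

Let $\psi(r)=r-\ln(1+r)$, a convex function with $\psi(0)=0$.

**Lemma A.1.**

(a) *$D=\max\{\sum_j\lambda_jr_j:\ r_j\ge0,\ \sum_j\psi(r_j)\le2L\}$, and the maximum is attained at a nonincreasing sequence.*

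(b) *$2\lambda_1L\le D\le2\lambda_1L+2\sqrt{\lambda_1VL}$. Hence $2V\le U\le\min(2R,5LV)$ and $L\le\ln(e+U)\le CL$.*

(c) *$U$ is continuous and increases from $0$ to $\infty$.*

*Proof.* (a) The function minimized in (3) tends to infinity at both ends of its interval. Let $\vartheta$ be a minimizer and $r_j=\vartheta\lambda_j/(1-\vartheta\lambda_j)$. The vanishing of the derivative gives $\sum\psi(r_j)=2L$ and $D=\sum\lambda_jr_j$. No admissible sequence does better, by the inequality $yr\le\psi(r)-\ln(1-y)-y$ with $y=\vartheta\lambda_j$.

(b) We use $0\le-\ln(1-y)-y\le y^2/(2(1-y))$. The first inequality gives $D\ge2L/\vartheta\ge2\lambda_1L$. The second, with $1/(\lambda_1+z)$ in place of $\vartheta$, gives $D\le2L(\lambda_1+z)+\lambda_1V/(2z)$ for all $z>0$. We then optimize in $z$.

(c) For $a<b$, $K_a$ is a compression of $K_b$, so $\lambda_j(a)\le\lambda_j(b)$. By (a), $D(a)\le D(b)$. If $r$ is optimal at $b$, then $rL(a)/L(b)$ is admissible at $a$, whence
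$$D(a)\ge\frac{L(a)}{L(b)}\big[D(b)-r_1(V(b)-V(a))\big].$$
Since $\psi(r_1)\le2L(b)$, $D$ is continuous. Finally, $V$ is continuous and increasing, and $V(\ell)\ge\ell/\pi$. ∎

### A.2 Control of the stochastic terms

For a length $a$, put
$$Y_i=k_a(\cdot-Z_i)-g_a,\qquad\xi_a=\frac1{\sqrt n}\sum_iY_i=\sqrt n(\hat g_a-g_a),\qquad Q(a)=\|\xi_a\|^2 .$$
The process $Q$ is continuous and nondecreasing. We have $\|Y_i\|^2\le4V(a)$ and $\mathbb EQ(a)=V(a)-\|g_a\|^2$. For $t\in S_a$,
$$\mathbb E\langle t,Y_1\rangle^2\le\int\mathcal K_y(t)g(y)dy,\qquad\text{where }\mathcal K_y(t)=\mathbb E\,u_t(y+\sigma\varepsilon_1)^2 .\tag{6}$$
Since $\mathcal K_y(t)=\mathcal K_0(t(\cdot+y))$, every form $\mathcal K_y$ has the eigenvalues $\lambda_j(a)$. In particular, $\mathbb E\langle t,Y_1\rangle^2\le\lambda_1(a)\|t\|^2$.

Let $\chi=\sum_j\lambda_j(a)G_j^2$, with $G_j$ independent standard Gaussian variables. For a random variable, $|\cdot|_m$ denotes the $\mathbb L_m(\mathbb P)$ norm.

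**Lemma A.2.** *Let $m\ge1$ be an integer, $0<\eta\le1$, and $3m\le\eta\sqrt n$. Then*
$$|Q(a)|_m\le e^\eta|\chi|_m+\frac{12m^2V(a)}{\eta\sqrt n}.$$

*Proof.* First let $\zeta_i$ be bounded, centered, i.i.d. real variables with variance $v$. Put $S=n^{-1/2}\sum\zeta_i$, $S'=S-\zeta_1/\sqrt n$ and $z=3m/(\eta\sqrt n)\le1$. For $2\le j\le m$,
$$\mathbb ES^{2j}=\sqrt n\,\mathbb E\big[\zeta_1(S^{2j-1}-S'^{\,2j-1})\big]\le(2j-1)\,\mathbb E\Big[\zeta_1^2\big(|S'|+|\zeta_1|/\sqrt n\big)^{2j-2}\Big].$$
We have $|S'|+|\zeta_1|/\sqrt n\le\max\{(1+\frac\eta{2m})|S'|,\,z|\zeta_1|\}$. Also $\mathbb ES'^{\,2j-2}\le\mathbb ES^{2j-2}$ by Jensen's inequality, and $z^{2j-2}\le z^j$. Thus $\mu_j=\mathbb ES^{2j}/(2j-1)!!$ satisfies
$$\mu_j\le e^\eta v\,\mu_{j-1}+z^j\,\mathbb E\zeta_1^{2j}.$$
This also holds for $j=1$, with $\mu_0=1$. By induction,
$$\mu_m\le\sum_{j=0}^m(e^\eta v)^{m-j}z^j\,\mathbb E\zeta_1^{2j}.\tag{7}$$

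Now let $G$ be a standard Gaussian vector in a finite dimensional subspace $E$ of $S_a$, independent of the data. Apply (7), conditionally on $G$, to $\zeta_i=\langle G,Y_i\rangle$, and then integrate in $G$. The left side becomes $\mathbb E\|\Pi_E\xi_a\|^{2m}$, where $\Pi_E$ is the projection on $E$.

On the right side, $|\zeta_1^2|_m\le4mV(a)$ because $(2m-1)!!\le m^m$. By (6) and Minkowski's inequality,
$$|v|_m\le\int|\mathcal K_y(G)|_m\,g(y)dy\le|\chi|_m,$$
since restricting $\mathcal K_y$ to $E$ can only decrease its eigenvalues. Hölder's inequality then bounds the right side of (7) by $(e^\eta|\chi|_m+4mV(a)z)^m$. Let $E$ increase to $S_a$. ∎

For $a\le\ell$, define
$$\tau(a)=n\|g_\ell-g_a\|^2,\qquad M(a)=\sqrt n\,\langle g_\ell-g_a,\xi_\ell\rangle .$$

**Lemma A.3.** *Let $\ell\le\bar\ell_n$.*

(a) *$W=\sup_{a\le\bar\ell_n}\big[Q(a)-U(a)-\tfrac12\omega(U(a))\big]_+$ satisfies $\mathbb EW\le C$.*

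(b) *$\Omega(\ell)=\sup_{a\le\ell}|Q(a)-\mathbb EQ(a)|$ satisfies $\mathbb E\Omega(\ell)\le CU(\ell)L(\ell)^{-1/3}$.*

(c) *$\Xi=\sup_{a\le\ell}\big[6|M(a)|-\tau(a)L(\ell)^{-1/2}\big]_+$ satisfies $\mathbb E\,\Xi\le CU(\ell)L(\ell)^{-1/2}$.*

*Proof.* (a) Fix $a\le\bar\ell_n$ and evaluate all quantities at $a$. Assume that $12L^4\le V^{1/4}$, which holds once $U$ exceeds a numerical constant. Let $\vartheta$ be the minimizer in (3), and $p=\vartheta U/2\ge L$. Then
$$\mathbb Ee^{\vartheta\chi/2}=\det(I-\vartheta K_a)^{-1/2}\le e^{p-L}.$$
As $y^p\le e^{p(y-1)}$ for $y\ge0$, this gives $|\chi|_p\le Ue^{-L/p}$.

Put $\eta=L^{-1/2}$, $p'=\min(p,L/\eta)\ge L$ and $m=\lfloor p'\rfloor$. Since $\sqrt n\ge V^{1/4}\ge12L^4$, Lemma A.2 applies, and its last term is at most $\eta V\le\eta|\chi|_m$. Hence $|Q|_m\le e^{2\eta}Ue^{-L/p}$. Moreover $m(L/p+\eta)\ge mL/p'\ge L-1$, and $m\ge L-1$. With $U\le5Le^L$, we obtain
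$$\mathbb E\big[Q\mathbf 1_{Q>e^{4\eta}U}\big]\le(e^{4\eta}U)^{1-m}\,\mathbb EQ^m\le e^{4\eta}U\,e^{-m(L/p+\eta)-m\eta}\le CLe^{-\sqrt L}.\tag{8}$$

Define $a_j$ by $U(a_j)=\min\{e^{\sqrt j},U(\bar\ell_n)\}$. Consider the indices $j>j_0$ with $a_{j-1}<a_j$, where $j_0$ is a large numerical constant. For these, $\sqrt j/C\le L(a_j)\le C\sqrt j$, and for $a\in[a_{j-1},a_j]$,
$$e^{4/\sqrt{L(a_j)}}\,U(a_j)\le(1+Cj^{-1/4})U(a)\le U(a)+\tfrac12\omega(U(a)).$$
The last step holds because $\omega(U(a))/U(a)$ has order $j^{-1/12}$. By (8) and the monotonicity of $Q$,
$$\mathbb EW\le\mathbb EQ(a_{j_0})+C\sum_j\sqrt j\,e^{-j^{1/4}/C}\le C.$$

(b) In (b) and (c), $V,L,U,\lambda_1$ are evaluated at $\ell$. Note that $\lambda_1\le U/(2L)$ and $L\le\ln(e+n^2)\le2n$. Expanding $Q(a)=n^{-1}\sum_{i,i'}\langle Y_i,Y_{i'}\rangle$ gives, for $a\le\ell$,
$$\operatorname{Var}Q(a)\le\frac{\mathbb E\|Y_1\|^4}n+2\,\mathbb E\langle Y_1,Y_2\rangle^2\le\frac{4V^2}n+2\lambda_1V\le\frac{CU^2}L .$$
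Cut $[0,\ell]$ into $J=\lceil L^{1/3}\rceil$ intervals on which $\mathbb EQ$ increases by at most $V/J$. By monotonicity, $\mathbb E\Omega(\ell)\le V/J+CU\sqrt{J/L}$.

(c) This is an ordered process argument, as in Kneip (1994) and Golubev (2010). Since $|M(a)-M(a')|^2\le|\tau(a)-\tau(a')|\,Q(\ell)$, we may view $M$ as a continuous function of $\tau$ that vanishes at $\tau=0$. We extend it as a constant beyond $\tau(0)$.

The fourth moment formula for i.i.d. sums gives
$$\mathbb E|M(a)-M(a')|^4\le\Big(3\lambda_1^2+\frac{4\lambda_1V}n\Big)|\tau(a)-\tau(a')|^2\le c^2|\tau(a)-\tau(a')|^2,$$
with $c=2(\lambda_1+V/n)\le CU/L$. By dyadic chaining,
$$\Big|\sup_{\tau\le x}|M|\Big|_4\le\sum_{i\ge0}2^{i/4}\sqrt{cx2^{-i}}\le7\sqrt{cx}.$$
Let $x_j=2^jcL$. The range $\tau\le x_0$ contributes at most $Cc\sqrt L$ to $\mathbb E\,\Xi$. Since $(y-z)_+\le y^4/z^3$ for $y\ge0$ and $z>0$, the range $x_{j-1}\le\tau\le x_j$ contributes at most $C2^{-j}c\sqrt L$. Summing over $j$ proves (c). ∎

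### A.3 Proof of Theorem 2.1

**Two deterministic relations.** Let $N(a)=\|\hat g_a\|^2$, $N_s=N(\hat\ell(s))$ and
$$F(s)=\max_{a\in\mathcal M_n}[sN(a)-\mathrm{pen}(a)].$$
The function $F$ is convex and Lipschitz, $F(0)=0$, and $N_s$ is a subgradient at $s$. So $N_s$ is nondecreasing, $F(s)=\int_0^sN_{s'}ds'$, and
$$\mathrm{pen}(\hat\ell(s))=\int_0^s(N_s-N_{s'})ds'.$$
As $\|\hat g_a-\hat g_{a'}\|^2=|N(a)-N(a')|$, it follows that
$$\int_0^1\mathrm{pen}(\hat\ell(s))ds=\frac12\iint\|\hat g_{\hat\ell(s)}-\hat g_{\hat\ell(s')}\|^2ds\,ds'=\int_0^1\|\hat g_{\hat\ell(s)}-\bar g\|^2ds .$$
Therefore
$$\|\bar g-g\|^2=\int_0^1\big[\|\hat g_{\hat\ell(s)}-g\|^2-\mathrm{pen}(\hat\ell(s))\big]ds .\tag{9}$$

Fix $\ell\in\mathcal M_n$, and let $s_0=\sup\{s:N_s\le N(\ell)\}$, with $\sup\emptyset=0$. Then
$$\int_0^1(N(\ell)-N_s)_+ds=s_0N(\ell)-F(s_0)\le\mathrm{pen}(\ell).\tag{10}$$

**Proof of 1).** Write $P=n\,\mathrm{pen}\ge2V$ and $\eta=n^{-1}+L(\ell)^{-1/2}\le2$. For $a\le\ell$,
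$$n(N(\ell)-N(a))=\tau(a)+2M(a)+Q(\ell)-Q(a).$$
Add to (9) the nonnegative difference of the two sides of (10), multiplied by $1+\eta$. This gives
$$n\big(\|\bar g-g\|^2-\|g-g_\ell\|^2\big)\le(1+\eta)P(\ell)+\sup_{a\le\bar\ell_n}\Phi(a),\tag{11}$$
where
$$\Phi(a)=Q(a)-P(a)-\mathbf 1_{a\le\ell}\Big\{\eta\tau(a)+(1+\eta)\big[2M(a)+Q(\ell)-Q(a)\big]\Big\}.$$
Let $b$ be the largest point of $[\ell,\bar\ell_n]$ with $\omega(U(b))\le U(\ell)$. We distinguish three cases.

*a) Case $a\le\ell$.* The nonnegative quantity $Q(\ell)-Q(a)$ is at least $V(\ell)-V(a)-\tau(a)/n-2\Omega(b)$. Also $Q(a)-P(a)\le\Omega(b)-V(a)$. Hence $\Phi(a)\le-V(\ell)+3\Omega(b)+\Xi$.

*b) Case $\ell<a\le b$.* Here $\Phi(a)\le\Omega(b)-V(a)\le\Omega(b)-V(\ell)$.

*c) Case $a>b$.* Here $\Phi(a)\le W-\frac12\omega(U(a))\le W-\frac12U(\ell)\le W-V(\ell)$.

By Lemmas A.1(b) and A.3(b),
$$\mathbb E\Omega(b)\le C\,\omega(U(b))L(b)^{-1/6}\le CU(\ell)L(\ell)^{-1/6}.$$
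With Lemma A.3(a) and (c), the expectation of (11) is therefore at most
$$(1+\eta)P(\ell)-V(\ell)+CU(\ell)L(\ell)^{-1/6}+C\le R(\ell)+CU(\ell)L(\ell)^{-1/6}+C.$$
Here we used $\eta\le3L(\ell)^{-1/2}$ and $\omega(U)\le UL^{-1/6}$. Since $U\le2R$, (4) follows.

**Proof of 2).** Fix $\ell\in\mathcal M$ and let $\mathcal E=\|\hat g_{\hat\ell}-g\|^2-\|g-g_\ell\|^2$.

If $\hat\ell\le\ell$, then $\|\hat g_\ell-\hat g_{\hat\ell}\|^2\le\mathrm{pen}'(\ell)$, so
$$\mathcal E=\|\hat g_{\hat\ell}-g_\ell\|^2\le\Big(\sqrt{\mathrm{pen}'(\ell)}+\sqrt{Q(\ell)/n}\Big)^2 .$$
If $\hat\ell>\ell$, then
$$\mathrm{pen}'(\hat\ell)-\mathrm{pen}'(\ell)\le\|\hat g_{\hat\ell}-\hat g_\ell\|^2\le2\|g_{\hat\ell}-g_\ell\|^2+2Q(\hat\ell)/n,$$
so
$$\mathcal E=Q(\hat\ell)/n-\|g_{\hat\ell}-g_\ell\|^2\le2W/n+\mathrm{pen}'(\ell)/2 .$$
In both cases $\mathcal E$ is at most the first bound plus $2W/n$. Since $\mathbb EQ(\ell)/n\le\mathrm{pen}'(\ell)/8$ and $(1+8^{-1/2})^2<2$, the result follows. ∎

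### A.4 Proof of Theorem 2.2

Fix $B>0$. Let $q_0(y)=(1-\cos By)/(\pi By^2)$ be the Fejér density, so that $q_0^*(x)=(1-|x|/B)_+$ and $\|q_0\|^2\le B$. Let $p_0$ be the density of $Z_1$ when $g=q_0$.

Let $\Sigma$ be the covariance operator on $S_\ell$ of $k_\ell(\cdot-Z_1)$ under $p_0$. Denote its eigenvalues by $\nu_1\ge\nu_2\ge\cdots$ and its orthonormal eigenvectors by $t_j$. Note that $\sum_j\nu_j\ge V(\ell)-B$.

**Lemma A.4.** *Suppose that $\rho(B)<\infty$, $\nu_d>0$ and $0<\alpha<1$. There is a linear map $\theta\mapsto h_\theta$ from $\mathbb R^d$ to $S_{\ell+B}$ with*
$$\Pi_\ell h_\theta=\sum_{j\le d}\sqrt{\alpha\nu_j}\,\theta_jt_j,\qquad\|h_\theta\|^2\le V(\ell+B)|\theta|^2,\tag{12}$$
*and a randomized estimator $T$ in the model $\mathcal N(\theta,I_d)$, such that for all $\theta$ and all $a\ge B$,*
$$\mathbb E_\theta\|T-h_\theta\|^2\le\|h_\theta-\Pi_ah_\theta\|^2+\rho(a).\tag{13}$$

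*Proof.* **The directions.** The functions $v_j=(u_{t_j}-\langle t_j,q_0\rangle)/\sqrt{\nu_j}$ are bounded, and they are centered and orthonormal in $\mathbb L_2(p_0)$. Put $v_\theta=\sum\theta_jv_j$. The Fourier transform of $v_\theta p_0$ vanishes at $0$ and outside $[-\ell-B,\ell+B]$, and is bounded by $|\theta|$.

Let $\varphi$ be a Schwartz function with $\varphi^*=1$ on this interval. There, $\phi$ coincides with $\phi\varphi^*$, which is the transform of an integrable function. Wiener's lemma states that if such a transform does not vanish on a compact interval, then its reciprocal coincides on that interval with the transform of an integrable function (Katznelson 2004, Chapter VIII). So there is $\kappa\in\mathbb L_1$ with $\kappa^*=1/\phi$ on $[-\ell-B,\ell+B]$.

Set $h_\theta=\sqrt\alpha\,\kappa*(v_\theta p_0)$. This function is real and integrable, and has integral zero. Its convolution with the law of the noise is $\sqrt\alpha\,v_\theta p_0$. For $t\in S_\ell$ we have $\langle t,h_\theta\rangle=\sqrt\alpha\int u_tv_\theta p_0$, and also $|h_\theta^*|\le|\theta|/|\phi|$. These two facts give (12).

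**The base density.** The density $q_1=\frac12[q_0+q_0(\cdot-\pi/B)]$ belongs to $S_B$ and is bounded below by a positive multiple of $(1+y^2)^{-1}$. Hence $|\varphi|\le c\,q_1$ for some $c$, and
$$|h_\theta|=|h_\theta*\varphi|\le c\,|h_\theta|*q_1 .\tag{14}$$
Let $q_2\in S_B$ be the density proportional to $\sum_j|h_{e_j}|*q_1$, where $(e_j)$ is the canonical basis of $\mathbb R^d$. Let
$$q=\alpha q_0+(1-\alpha)q_2\in S_B.$$
By (14), $q+h_\theta$ is a density for small $\theta$.

The corresponding observations have density $p+\sqrt\alpha\,v_\theta p_0$, where $p\ge\alpha p_0$. This model is linear in $\theta$ with bounded scores, so it is differentiable in quadratic mean at $0$. Its information matrix $J$ is nonsingular, and
$$\theta^\top J\theta=\alpha\int v_\theta^2\,p_0^2/p\le|\theta|^2 .\tag{15}$$

**The limit.** Let $T_n'$ be the projection of $\sqrt n(T_n-q)$ on the finite dimensional space $\{h_\theta:\theta\in\mathbb R^d\}$. Under $g=q+h_\theta/\sqrt n$, the definition of $\rho$ bounds $\limsup_n\mathbb E\|T_n'-h_\theta\|^2$ by the right side of (13). In particular, $T_n'$ is tight when $\theta=0$.

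Along a subsequence, $T_n'$ converges in law jointly with the normalized score. By Le Cam's third lemma, it then converges in law for every $\theta$. By Theorem 7.10 of van der Vaart (1998), the limits are the laws of one randomized statistic $T$ in the model $\mathcal N(\theta,J^{-1})$. By (15), this model can be simulated from $\mathcal N(\theta,I_d)$ by adding independent noise. Fatou's lemma gives (13). ∎

**Proof of 1).** Let $a>0$ with $\rho(a)<\infty$. Take $B<a$ and $\ell=a-B$. By (12) and (13),
$$\mathbb E_\theta\sum_{j\le d}\big(\langle T,t_j\rangle-\sqrt{\alpha\nu_j}\,\theta_j\big)^2\le\rho(a)\quad\text{for all }\theta\in\mathbb R^d.$$
The minimax risk of this Gaussian problem is $\alpha\sum_{j\le d}\nu_j$. Letting $\alpha\to1$ and $d$ increase, we get $\rho(a)\ge V(a-B)-B$. Then let $B\to0$.

**Proof of 2).** Since $\rho$ is nondecreasing, we may assume that it is finite everywhere.

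*Step 1: $q_0$ is almost least favourable.* We show that
$$\nu_j\ge\lambda_j-\epsilon_B\lambda_1-B\quad\text{for all }j\text{ and }\ell,\tag{16}$$
where $\epsilon_B$ does not depend on $\ell$ and tends to $0$ as $B\to\infty$.

Choose $c>0$ with $\operatorname{Re}\phi\ge1/2$ on $[-c,c]$, and let $I_i=[ic,(i+1)c)\cap[-\ell,\ell]$. Testing $K_\ell$ on $\sqrt w\,\mathbf 1_{I_i}$ gives $\int_{I_i}w\le4\pi\lambda_1$.

In the coordinates of (2), $K_\ell-\Sigma$ is the sum of two operators. One has rank at most one and norm at most $\|q_0\|^2\le B$. The other has the kernel (2) with $(1-q_0^*)\phi$ as middle factor. Put
$$b_i=\sup_{|x-ic|\le c}|\phi(x)|\min(1,|x|/B).$$
By the Cauchy–Schwarz inequality on each $I_i$, the quadratic form of the second operator at a unit vector $F$ is bounded in modulus by
$$2\lambda_1\sum_{i,i'}b_{i-i'}\|F\mathbf 1_{I_i}\|\,\|F\mathbf 1_{I_{i'}}\|\le2\lambda_1\sum_ib_i .$$
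By (A3) and dominated convergence, $\epsilon_B=2\sum_ib_i\to0$. Weyl's inequality gives (16).

*Step 2: the prior.* Fix $0<\eta<1/4$, put $\alpha=1-4\eta$, and let $(r_j)$ be the maximizer in Lemma A.1(a). Since $\psi(r)/r$ increases,
$$\sum_{r_j>\eta}r_j\le c_\eta L,\qquad c_\eta=2\eta/\psi(\eta).$$
Fix $B$ with $c_\eta\epsilon_B\le2\eta$. Let $d$ be the number of indices with $r_j>\eta$ and $\nu_j>0$. By (16), the bound $2\lambda_1L\le D$ and the fact that $L=o(V)$, we have for large $\ell$
$$\sum_{j\le d}\nu_jr_j\ge D-\eta V-c_\eta L(\epsilon_B\lambda_1+B)\ge(1-\eta)D-2\eta V .\tag{17}$$
We shall prove that
$$\rho(\ell)\ge\alpha^2\sum_{j\le d}\nu_jr_j-o(V).\tag{18}$$
This is trivial when $d=0$, so we assume $d\ge1$.

Choose $A$ such that $(1+\eta/2)r\le(1+\eta)\psi(r)$ for $r>A$. Let the $\theta_j$ be independent, with $\theta_j=\sqrt{\alpha r_j}$ if $\alpha r_j>A$, and $\theta_j\sim\mathcal N(0,\alpha r_j)$ otherwise. Let $\Lambda$ be the likelihood ratio of the resulting mixture with respect to $\mathcal N(0,I_d)$.

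Write $r=\alpha r_j$. In the first case, coordinate $j$ contributes $(1+s)r$ to $\frac2s\ln\mathbb E_0\Lambda^{1+s}$. In the second case, for $sA\le1/2$, it contributes
$$-s^{-1}\ln(1-sr)-\ln(1+r)\le\psi(r)+sr^2.$$
As $r^2/\psi(r)$ is bounded on $(0,A]$, there is $s>0$, depending only on $\eta$, for which both contributions are at most $(1+\eta)\psi(r)$. Since $\psi(\alpha r_j)\le\alpha\psi(r_j)$, we obtain
$$\mathbb E_0\Lambda^{1+s}\le e^{s(1-3\eta)L}.\tag{19}$$

*Step 3: change of measure.* Let $\mathcal A=\{\|T\|^2>e^{(1-\eta)L}\}$. Inequality (13) with $\theta=0$ and $a=B$ gives $\mathbb P_0(\mathcal A)\le\rho(B)e^{-(1-\eta)L}$. Denote by $\mathbf P,\mathbf E$ probability and expectation when $\theta$ follows the prior. By Hölder's inequality and (19),
$$\mathbf P(\mathcal A)\le\big(\rho(B)e^{-2\eta L}\big)^{s/(1+s)} .$$
By (12) and (A3),
$$\mathbf E\|h_\theta\|^4\le3(c_\eta L)^2V(\ell+B)^2=e^{2L+o(L)}.$$
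We always have
$$\|T-h_\theta\|^2\ge\|h_\theta\|^2-2e^{(1-\eta)L/2}\|h_\theta\|-\|h_\theta\|^2\mathbf 1_{\mathcal A}.$$
The last two terms have expectations at most $e^{(1-\eta/2)L+o(L)}$ and $e^{(1-\eta s/(1+s))L+o(L)}$. Both are $o(V)$. Thus (13) with $a=\ell$ gives
$$\rho(\ell)\ge\mathbf E\|\Pi_\ell h_\theta\|^2-o(V),$$
which is (18). Combine (17), (18) and the bound $\rho\ge V$, and let $\eta\to0$.

**Proof of 3).** Fix $\eta$ and $B$, and let $\ell=\ell_n$. We use the construction of Lemma A.4 with $\alpha=1-4\eta$, $d=1$ and $\theta^2=2\alpha L$, without passing to the Gaussian limit.

Take for $\kappa^*$ the product of $1/\phi$ with a smooth cut-off that equals one on $[-\ell-B,\ell+B]$, vanishes one unit further, and has bounded derivative. Its part in a fixed neighbourhood of the origin is handled by Wiener's lemma and does not depend on $\ell$. To the rest we apply $\int|u|\le C(\|u^*\|+\|(u^*)'\|)$. This gives $\int|\kappa|\le e^{L/2+o(L)}$, and hence $\int|h_\theta|\le e^{L/2+o(L)}$.

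If $\varphi$ is a dilation of a fixed function, then $c=O(\ell)$ in (14). Therefore $|h_\theta|\le e^{L/2+o(L)}q=o(\sqrt n)\,q$, and $q+h_\theta/\sqrt n$ is a density for large $n$.

The likelihood ratio of one observation, relative to $g=q$, is $1+y$. Here $\sup|y|\to0$, $\mathbb E_0y=0$, and $\mathbb E_0y^2\le\theta^2/n$ by (15). By Taylor's formula, the likelihood ratio $\Lambda$ of the sample satisfies
$$\ln\mathbb E_0\Lambda^{1+\eta}\le(1+o(1))\,\eta(1+\eta)\alpha L .$$
So (19) holds with $s=\eta$ for large $n$.

Step 3 now applies to $T=\sqrt n(T_n-q)$, with $\rho_n$ in place of $\rho$, because $\rho_n(B)=O(1)$. With (16), it gives
$$\rho_n(\ell)\ge2\alpha^2\nu_1L-o(V)\ge2\alpha^2(1-\epsilon_B)\lambda_1L-o(V).$$
By Proposition 3.1, $R\sim2\lambda_1L$. Let $B\to\infty$ and $\eta\to0$. ∎

**Remark A.1.** Let $\rho^0(\ell)=\limsup_nn\sup_{g\in S_\ell}\mathbb E\|T_n-g\|^2$. Any oracle inequality bounds $\rho^0$, whatever its leading constant. Inequality (13) holds with $\rho^0$ in place of $\rho$ whenever $h_\theta\in S_a$. Hence part 1) holds for $\rho^0$, and Step 3 with $a=\ell+B$ gives (18) for $\rho^0(\ell+B)$. Under (A4) with $\delta<1$, Proposition 3.1 gives $R(\ell+B)\sim R(\ell)$. In that case, therefore, $\liminf\rho^0/R\ge1$.

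### A.5 Proof of Proposition 3.1

By Lemma A.1(b), $D=o(V)$ if $\lambda_1L/V\to0$, and $R\sim2\lambda_1L$ if $\lambda_1L/V\to\infty$.

**a) Case $\delta=0$.** By (5), $\lambda_1/V$ is bounded by a negative power of $\ell$, while $L=O(\ln\ell)$. So $D=o(V)$.

For $\delta>0$, put
$$H=\frac{\ell^{1-\delta}}{2\beta\delta},\qquad\bar w=\frac{w\mathbf 1_{[-\ell,\ell]}}{w(\ell)},\qquad\bar K=\frac{K_\ell}{w(\ell)}.$$
By (A4) and l'Hôpital's rule, $V\sim Hw(\ell)/\pi$, $L\sim2\beta\ell^\delta$ and $\sup\bar w\to1$. By Scheffé's lemma,
$$\bar w(\ell-Hy)\,\mathbf 1_{0<y<\ell/H}\longrightarrow e^{-y}\quad\text{in }\mathbb L_1(0,\infty).\tag{20}$$

**b) Case $0<\delta<1$.** We use the classical trace method for Szegő limit theorems. For $m\ge2$, with $s_i=y_1+\dots+y_i$ and $s_0=0$,
$$\operatorname{tr}\bar K^m=\frac1{(2\pi)^m}\int\phi(y_1)\cdots\phi(y_{m-1})\,\phi(-s_{m-1})\Big[\int\prod_{i=0}^{m-1}\bar w(x-s_i)\,dx\Big]dy .$$
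The bracket is $O(H)$ uniformly in $y$. For fixed $y$ it is equivalent to $2H/m$, by (20) and because $H\to\infty$. Dominated convergence and Fourier inversion give
$$\operatorname{tr}\bar K^m\sim\frac H{\pi m}\int f^m .\tag{21}$$

Convolution by $\phi/(2\pi)$ has norm $\|f\|_\infty$, so $\limsup\lambda_1/w(\ell)\le\|f\|_\infty$. Conversely, $\lambda_1/w(\ell)\ge\operatorname{tr}\bar K^{m+1}/\operatorname{tr}\bar K^m$. Using (21) and letting $m\to\infty$, we find $\lambda_1\sim\|f\|_\infty w(\ell)$. Thus $\lambda_1L/V$ has order $\ell^{2\delta-1}$, which settles the cases $\delta\ne1/2$.

For $\delta=1/2$, expanding the determinant gives
$$\frac DV=\min_{0<\vartheta<w(\ell)/\lambda_1}\frac1\vartheta\Big[\frac{2L}{\operatorname{tr}\bar K}+\sum_{m\ge2}\frac{\vartheta^m}m\,\frac{\operatorname{tr}\bar K^m}{\operatorname{tr}\bar K}\Big].$$
The first term in the bracket tends to $4\pi\beta^2$. The ratio of traces tends to $m^{-1}\int f^m$, and is at most $(\lambda_1/w(\ell))^{m-1}$. Dominated convergence at each $\vartheta<1/\|f\|_\infty$ gives $\limsup D/V\le c_f$. Fatou's lemma along a convergent sequence of minimizers gives $\liminf D/V\ge c_f$.

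**c) Case $\delta\ge1$.** The change of variables $x=\pm(\ell-Hy)$ turns $2\pi\bar K/H$ into a $2\times2$ block operator on $\mathbb L_2(0,\infty)^2$. By (20) and dominated convergence, it converges in Hilbert–Schmidt norm. The off-diagonal blocks tend to zero, because $\phi$ vanishes at infinity.

The diagonal blocks tend to the kernel $e^{-(y+y')/2}\phi(H_\infty(y-y'))$ and its conjugate. Here $H_\infty=1/(2\beta)$ if $\delta=1$, and $H_\infty=0$ if $\delta>1$. Hence $\lambda_1\sim\varkappa V/2$, where we set $\varkappa=1$ when $\delta>1$. It follows that
$$R\sim2\lambda_1L\sim\varkappa VL\sim\frac{\varkappa\,\ell\,w(\ell)}{\pi\delta}.\qquad∎$$
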